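# Nonlinear Relaxed Cocoercive and Monotone Problems Are Strictly Harder than Linear Ones for Deterministic Iterative Methods

Claude

*Autonomous unpublished manuscript*

We study deterministic methods that solve $Ax=0$ in an infinite-dimensional real Hilbert space from values of $A$. The mapping obeys finitely many quadratic two-point inequalities, whose planar region is compact and meets the real axis in a nondegenerate interval of positive numbers. We prove that the best convergence factor for affine mappings can be attained for all nonlinear ones if and only if this region is a disc. Hence it is never attained for $\mu$-Lipschitzian relaxed $(u,v)$-cocoercive mappings with $u\ge0$, $v>0$ and $|v-u\mu^2|<\mu$. This covers strongly monotone mappings of every condition number $\kappa>1$, and the relative loss in the exponent does not vanish as $\kappa\to\infty$. For monotone nonexpansive mappings, the optimal normalized residual after $N$ evaluations is asymptotic to $3\sqrt3/(2N)$ in the affine case and is asymptotically larger by at least a fixed factor in the nonlinear case. We do not determine the sizes of these gaps.

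## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space. For a closed convex set $C\subset H$ and a mapping $A$, the variational inequality problem asks for $x^*\in C$ with $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$. For $C=H$ it is the equation $Ax^*=0$. The mapping $A$ is $\mu$-Lipschitzian and relaxed $(u,v)$-cocoercive if

$$
\|Ax-Ay\|\le\mu\|x-y\|,\qquad \langle Ax-Ay,x-y\rangle\ge-u\|Ax-Ay\|^2+v\|x-y\|^2. \tag{1.1}
$$

Following Qin et al. [2], Li and Li [1] built steps $P_C(I-sA)$ into a viscosity scheme for a common solution of such a variational inequality, an equilibrium problem and finitely many fixed point problems. Their step size condition comes from merging the two inequalities (1.1) into one:

$$
\|(I-sA)x-(I-sA)y\|^2\le\bigl(1-2s(v-u\mu^2)+s^2\mu^2\bigr)\|x-y\|^2. \tag{1.2}
$$

This discards information. We ask how fast a method can converge if it makes the best use of both inequalities. We take $C=H$ and the other two problems trivial, so our lower bounds also apply to the general problem of [1].

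For real $a,b,c$ put

$$
q(z)=a|z|^2+b\operatorname{Re}z+c,\qquad q(h,k)=a\|k\|^2+b\langle k,h\rangle+c\|h\|^2 .
$$

Given finitely many such $q_i$, let $K=\{z\in\mathbb C:q_i(z)\ge0\ \forall i\}$, and let $\mathcal A(K)$ be the class of mappings $A:H\to H$ with

$$
q_i(x-y,Ax-Ay)\ge0,\qquad\forall x,y\in H,\ \forall i. \tag{1.3}
$$

The class depends only on $K$. It consists of the mappings whose scaled relative graph [3] lies in $K$. We call $K$ *admissible* if it is compact and $K\cap\mathbb R=[t,t']$ with $t<t'$.

An *$N$-step method* chooses points $x_0,\dots,x_N$, each an arbitrary deterministic function of the values of $A$ at the preceding ones. It may depend on $K$ and $N$. With the origin as initial guess, put

$$
\mathcal E_N(K)=\inf\sup\frac{\|x_N-x^*\|}{\|x^*\|},\qquad \mathcal R_N(K)=\inf\sup\frac{\|Ax_N\|}{\|x^*\|}. \tag{1.4}
$$

The infimum is over $N$-step methods, and the supremum is over $A\in\mathcal A(K)$ and zeros $x^*\ne0$ of $A$. We write $\mathcal E_N^{\rm aff}$ and $\mathcal R_N^{\rm aff}$ when $A$ is required to be affine.

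A single inequality leads to contractions and nonexpansive mappings. For these, Park and Ryu [4] found exactly optimal methods, and the worst mappings are affine. For linear equations in general, the optimal convergence factor is governed by the Green function of the spectral region; see [5, 6] and, recently, [7]. For $u=0$ and $v/\mu=\cos\vartheta$, Beckermann et al. [8] computed this factor:

$$
2\sin\frac{\vartheta}{4-2\vartheta/\pi}. \tag{1.5}
$$

Affine examples also provide the lower bounds for monotone problems in [9, 10]. The sharpest bounds we know are due to Shugart and Altschuler [11]. For methods whose iterates stay in the span of the observed values, they obtained

$$
\exp\Bigl(-\Bigl(\frac4{3\sqrt3}+o(1)\Bigr)\frac N\kappa\Bigr)\qquad\text{and}\qquad\Bigl(\frac{3\sqrt3}2+o(1)\Bigr)\frac1N. \tag{1.6}
$$

The first bounds the error when $u=0$ and $\kappa=\mu/v\to\infty$. The second bounds the residual for monotone nonexpansive mappings.

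For nonlinear mappings, extragradient methods reach the orders in (1.6) with worse constants [12, 13]. An obstacle to exact results is that finite data which are monotone and Lipschitzian need not extend to a mapping with the same constants [14]. In smooth strongly convex minimization, where exact interpolation is available, Drori and Taylor [15] showed that quadratic functions are not the worst ones. Their examples are gradients, for which far faster rates than (1.6) are possible.

In this paper we show that affine mappings cease to be the worst case as soon as a second inequality is needed to describe an admissible region with $t>0$ (Theorem 3.1). In particular, no deterministic method attains (1.5), or either constant in (1.6), on the corresponding nonlinear class.

The hardest linear mapping is a convolution which reveals one new coordinate per evaluation. It satisfies one inequality with equality at low frequencies and another at high frequencies, so a coupling of the two bands violates neither to first order. We use such a coupling to fix the sign of an unwanted coordinate, and then remove that coordinate by taking a minimum. The last operation is in the spirit of the limiters used for transport equations [16].

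## 2. Preliminaries

Let $\mathbb T$ be the unit circle, with normalized measure, and let $\mathbb E=\{|\zeta|>1\}$.

**Lemma 2.1.** *Let $K$ be admissible. After redundant inequalities are removed and the others are renumbered $q_1,\dots,q_J$, the set $K$ is a closed Jordan domain with the following properties. The upper half of $\partial K$ runs from $t$ to $t'$ along $J$ circular or straight arcs, and on it $q_i$ vanishes exactly on the $i$th arc. Consecutive arcs meet at interior angles in $(0,\pi)$. The set $K$ is a disc if and only if $J=1$.*

*Proof.* The map $z\mapsto(\operatorname{Re}z,|z|^2)$ is a homeomorphism of the closed upper half-plane onto the region above a parabola. It is a diffeomorphism in the interior, and it makes each $q_i$ affine. The image of $K$ is a compact convex set that meets the parabola exactly in the arc over $[t,t']$. The rest of its boundary is a polygonal line. Keep one inequality for each side of this line. At a vertex, the two adjacent inequalities have independent gradients, which gives the assertion on angles. $\square$

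Let $\psi$ be the conformal map of $\mathbb E$ onto $\mathbb C\setminus K$ for which $\psi(\zeta)/\zeta$ has a negative limit at infinity. The next lemma follows from Carathéodory's theorem, the reflection principle and [17, Theorem 3.9].

**Lemma 2.2** (see [17]). *The map $\psi$ extends to a homeomorphism of the closures and commutes with conjugation. It maps $[1,\infty)$ decreasingly onto $(-\infty,t]$, and $\psi(-1)=t'$. It is analytic, with nonzero derivative, at every point of $\mathbb T$ that is not sent to a corner. If $\psi(\zeta_0)$ is a corner of exterior angle $\gamma\pi$, so that $1<\gamma<2$, then $\psi'(\zeta)/(\zeta-\zeta_0)^{\gamma-1}$ is continuous and nonzero near $\zeta_0$ in $\overline{\mathbb E}$.*

Thus $S=\sqrt{-\psi'}$, with $S(\infty)>0$, is bounded and analytic in $\mathbb E$ and continuous on $\overline{\mathbb E}$. It is positive on $[1,\infty)$ and vanishes at the preimages of the corners.

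Normalize $q_i$ by $b_i^2-4a_ic_i=1$, and put

$$
\nu_i(z)=2a_iz+b_i,\qquad\Gamma_i=\{\zeta\in\mathbb T:q_i(\psi(\zeta))=0\}.
$$

On $\Gamma_i$, the inward unit normal of $K$ is $\nu_i(\psi)$. Away from corners it also equals $-\zeta\psi'/|\psi'|$. Therefore

$$
\overline{\zeta S}\,\nu_i(\psi)=S\qquad\text{on }\Gamma_i. \tag{2.1}
$$

For $s>1$, let $L_s=\psi(s\mathbb T)$.

**Lemma 2.3.** *Let $1<s_1<s$, and let $G$ be analytic on and inside $L_s$ and real on the real axis. For each $N\ge1$ there is a real polynomial $P$ of degree less than $N$ such that every linear $B\in\mathcal A(K)$ satisfies*

$$
\|G(B)-P(B)\|\le C(K,s_1,s)\,(s_1/s)^N\max_{L_s}|G|.
$$

*Proof.* The inequalities $q_i(h,Bh)\ge0$ persist in the complexification of $H$, with the real part of the inner product. If $q_i(z)<0$, they imply $\|Bh-zh\|\ge c\|h\|$, with $c>0$ independent of $B$ and locally uniform in $z$. Boundary points of the spectrum are approximate eigenvalues, and $\mathbb C\setminus K$ is connected and unbounded. So the spectrum lies in $K$, and the resolvent is uniformly bounded on $L_{s_1}$.

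The $j$th Faber coefficient of $G$ is at most $s^{-j}\max_{L_s}|G|$ in modulus, and the $j$th Faber polynomial is $O(s_1^j)$ on $L_{s_1}$ [18, Chapter I]. Truncate the Faber series and apply Cauchy's formula on $L_{s_1}$. $\square$

We identify a real sequence $x\in\ell^2=\ell^2(\mathbb Z)$ with the function $\sum_jx_j\zeta^j$ on $\mathbb T$. Bounded functions with real Fourier coefficients act on $\ell^2$ by multiplication. Put

$$
V_m=\{x\in\ell^2:x_j=0\text{ for }j>m\}.
$$

A multiplier which is bounded and analytic in $\mathbb E$ maps each $V_m$ into itself, while $\zeta V_m=V_{m+1}$. The next lemma is the usual resisting oracle of Nemirovsky and Yudin [19].

**Lemma 2.4.** *Let $A_0:\ell^2\to\ell^2$ satisfy (1.3), and let $A_0V_m\subset V_{m+1}$ for $n\le m<n+N$. For every $N$-step method there is a linear isometry $Q:\ell^2\to H$ such that the method, applied to*

$$
A=QA_0Q^*+t'(I-QQ^*)\in\mathcal A(K),
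$$

*gives $Q^*x_N\in V_{n+N}$.*

*Proof.* The forms $q_i$ add over orthogonal sums and $q_i(t')\ge0$, so $A\in\mathcal A(K)$.

We choose the images $w_j$ of the coordinate vectors. For $j\le n$, take any orthonormal family of infinite codimension. Once $x_l$ is known, take a unit vector $w_{n+l+1}$ orthogonal to the earlier $w_j$ and to $x_0,\dots,x_l$. All later $w_j$ will also be orthogonal to $x_l$, so $Q^*x_l\in V_{n+l}$. For $l<N$, the value $Ax_l$ involves only vectors already chosen, and it determines $x_{l+1}$. At the end, choose the remaining $w_j$ orthogonal to $x_0,\dots,x_N$. $\square$

The following lemma contains the nonlinear construction. Fix $0<\omega_0<\pi/2$. Let $I_+=\{e^{i\omega}:|\omega|\le\omega_0\}$ and $I_-=-I_+$, and write $\|y\|_\pm^2=\int_{I_\pm}|y|^2$.

**Lemma 2.5.** *There are $c,C>0$ and an integer $n\ge1$, depending only on $\omega_0$, such that for every $r\in(0,1]$ there is a positively homogeneous Lipschitzian mapping $\Phi:\ell^2\to\ell^2$ with these properties:*

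(1) *$\Phi V_m\subset V_m$ for every $m$;*

(2) *if $y_j=\lambda r^j$ for all $j\ge0$, with $\lambda>0$, then $\Phi y\in V_n$;*

(3) *if $y=y'-y''$ and $\varphi=\Phi y'-\Phi y''$, then*

$$
\langle\varphi,y\rangle\ge\tfrac1{16}\|(1-\zeta)y\|^2+c\|\varphi\|^2-C\min\{\|y\|_+^2,\|y\|_-^2\}. \tag{2.2}
$$

*Proof.* We first choose two multipliers. Let

$$
E(\tau)=\int_{|\tau|}^\infty s^{-3}\sin^4(\omega_0s/4)\,ds.
$$

This function is even, positive, decreasing for $\tau\ge0$, and $O(\tau^{-2})$. Its derivative is $-\tau(\sin(\omega_0\tau/4)/\tau)^4$, so its Fourier transform is supported in $[-\omega_0,\omega_0]$. Put $E_j=E(j)/(E(0)-E(1))$ and $C_0=\sum_jE_j\ge1$. By Poisson summation, $\sum_jE_j\zeta^j$ vanishes off $I_+$.

Let $g$ be the outer function in $\mathbb E$ whose modulus is $1/(16C_0)$ off $I_-$ and $M$ on $I_-$. We choose $M>1$ so that $\log|g|$ has mean zero. Then we may take $g(\infty)=1$, and $g$ has real coefficients.

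Choose $n\ge1$ with $\sum_{|j|>n}E_j\le1/(16M)$, and put $e=\sum_{|j|\le n}E_j\zeta^j$. Then $|e|\le C_0$ on $\mathbb T$ and $|e|\le1/(16M)$ off $I_+$.

Let $D$ be multiplication by $1-r\zeta$, and let $\operatorname{abs}$ denote the coordinatewise absolute value. Put $L=1+2C_0M$ and $\Lambda=4L^2$, and define

$$
\Psi y=Dy+D^*e\operatorname{abs}(gDy),\qquad(\Phi y)_j=\min\{(\Psi y)_j,\Lambda y_j\}. \tag{2.3}
$$

(1) The coefficients of $D^*e=(1-r/\zeta)e$ are $\alpha_k=e_k-re_{k+1}$. They satisfy $\alpha_k\ge0$ for $k\ge0$, and $\alpha_0\ge1$.

Let $y\in V_m$ and $d=Dy$. Both $d$ and $gd$ lie in $V_{m+1}$, and $(gd)_{m+1}=d_{m+1}$ because $g(\infty)=1$. For $j>m$ we get

$$
(\Psi y)_j=d_j+\sum_{i\le m+1}\alpha_{j-i}|(gd)_i|\ge d_j+|d_j|\ge0 .
$$

Since $y_j=0$, this gives $(\Phi y)_j=0$.

(2) Here $Dy\in V_0$, so $\Psi y\in V_n$. For $j>n$ we have $(\Phi y)_j=\min\{0,\Lambda y_j\}=0$.

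(3) Put $d=Dy$ and $\xi=\Psi y'-\Psi y''$. Since $\operatorname{abs}$ is nonexpansive, $\xi=d+D^*ez$ for some $z$ with $\|z\|\le\|gd\|$. In particular, $\|\xi\|\le L\|d\|$. We have the two pairs of bounds

$$
\begin{aligned}
\|gd\|&\le\frac{\|d\|}{16C_0}+M\|d\|_-, & \|ed\|&\le C_0\|d\|,\\
\|gd\|&\le M\|d\|, & \|ed\|&\le\frac{\|d\|}{16M}+C_0\|d\|_+ .
\end{aligned}
$$

The multiplier $e$ is self-adjoint, and $\|d\|_\pm\le2\|y\|_\pm$. Hence, for either sign,

$$
|\langle D^*ez,y\rangle|\le\|gd\|\,\|ed\|\le\tfrac1{16}\|d\|^2+MC_0\|d\|\,\|d\|_\pm\le\tfrac18\|d\|^2+16M^2C_0^2\|y\|_\pm^2 .
$$

Also $\langle d,y\rangle=\frac12\|d\|^2+\frac12(1-r^2)\|y\|^2$. Thus

$$
\langle\xi,y\rangle\ge\tfrac38\|d\|^2-16M^2C_0^2\|y\|_\pm^2. \tag{2.4}
$$

The increment of a minimum lies between the increments of its two arguments. Therefore $(\varphi_j-\xi_j)(\Lambda y_j-\varphi_j)\ge0$, which implies

$$
\varphi_jy_j\ge\xi_jy_j+\frac{\varphi_j^2-\xi_j^2}{2\Lambda}.
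$$

Sum over $j$, and use (2.4) and $\|\xi\|^2/(2\Lambda)\le\|d\|^2/8$. We obtain

$$
\langle\varphi,y\rangle\ge\tfrac14\|d\|^2+\frac{\|\varphi\|^2}{2\Lambda}-16M^2C_0^2\|y\|_\pm^2 .
$$

Since $|1-\zeta|\le2|1-r\zeta|$ on $\mathbb T$, (2.2) follows. $\square$

## 3. Convergence Rate Theorems

**Theorem 3.1.** *Let $H$ be an infinite-dimensional real Hilbert space, and let $K$ be admissible with $t>0$. Define $R>1$ by $\psi(R)=0$, so that $\log R$ is the value at the origin of the Green function of $\mathbb C\setminus K$ with pole at infinity. Then the following hold.*

(i) *$\lim_{N\to\infty}\mathcal E_N^{\rm aff}(K)^{1/N}=1/R$.*

(ii) *If $K$ is a disc, then $\lim_{N\to\infty}\mathcal E_N(K)^{1/N}=1/R$.*

(iii) *If $K$ is not a disc, there are $r\in(1/R,1)$ and an integer $n$ such that $\mathcal E_N(K)\ge r^{N+n+1}$ for all $N$.*

Parts (i) and (ii) are classical in substance, and we include their short proofs.

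*Proof.* For $0<r<1$ put $x^{(r)}=\sum_{j\ge0}r^j\zeta^j$. If a multiplier $G$ is bounded and analytic in $\mathbb E$, then

$$
(Gx^{(r)})_j=G(1/r)\,r^j,\qquad j\ge0. \tag{3.1}
$$

Also $\operatorname{dist}(x^{(r)},V_m)=r^{m+1}\|x^{(r)}\|$ for $m\ge0$.

The argument has five steps. In Steps 1–3, $K$ is any admissible region other than a disc, and the sign of $t$ plays no role. Constants there depend only on $K$.

**Step 1.** *There is a multiplier $X$, with $X/\zeta$ bounded and analytic in a neighborhood of $\overline{\mathbb E}$, such that $|X(\zeta)|\le C|\zeta-1|$ on $\overline{\mathbb E}$ and, for some $c_1>0$,*

$$
\operatorname{Re}\bigl(\overline{\nu_i(\psi)}X\bigr)\ge c_1|1-\zeta|^2\quad\text{on a neighborhood of }\Gamma_i\text{ in }\mathbb T,\quad\forall i. \tag{3.2}
$$

Let $\theta(\omega)=\arg(-\psi'(e^{i\omega}))$, using the branch in $\mathbb E$ that vanishes at infinity. By Lemma 2.2, $\theta$ is odd and piecewise continuous, and its jumps are smaller than $\pi$. So there is an odd continuous function, and hence a sine polynomial $\theta_1=\sum_k\lambda_k\sin k\omega$, at uniform distance less than $\pi/2$ from $\theta$. Put

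$$
X_0=\zeta\exp\Bigl(-\sum_k\lambda_k\zeta^{-k}\Bigr),\qquad P_i=\overline{\nu_i(\psi)}X_0 .
$$

On $\Gamma_i$ the argument of $P_i$ is $\theta_1-\theta$, so $\operatorname{Re}P_i\ge c>0$ near $\Gamma_i$. The function $P_i$ is Lipschitzian on $\mathbb T$ and real at $1$, so $|\operatorname{Im}P_i|\le C|1-\zeta|$.

Let $X=X_0\,(\zeta-1)/(\zeta-s)$ with $0<s<1$. For $\zeta=e^{i\omega}$,

$$
|\zeta-s|^2\operatorname{Re}\bigl(\overline{\nu_i(\psi)}X\bigr)=(1+s)(1-\cos\omega)\operatorname{Re}P_i-(1-s)\sin\omega\operatorname{Im}P_i .
$$

Near $\Gamma_i$ the right side is at least $(c/2-C(1-s))|1-\zeta|^2$. Fixing $s$ close to $1$ gives (3.2).

**Step 2.** *Construction of a nonlinear mapping that satisfies (1.3).*

Since $J\ge2$, we can choose $\omega_0$ so that $I_-$ misses $\Gamma_1$ and $I_+$ misses every other $\Gamma_i$. Let $\Phi$ be given by Lemma 2.5 for this $\omega_0$ and any $r\in(0,1]$.

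The function $-\psi'$ is bounded below by a positive constant on $[1,\infty)$. So we can fix $\varepsilon>0$ with

$$
\varepsilon|X(s)|\le\tfrac1{16}(s-1)|\psi'(s)|,\qquad s\ge1. \tag{3.3}
$$

For $0<\delta\le1$ define

$$
Y=\tfrac18(\zeta-1)\psi'+\varepsilon X,\qquad\beta=\psi+\delta Y,\qquad Tx=\beta x+\delta\,\zeta S\,\Phi(Sx). \tag{3.4}
$$

We show that $T$ satisfies (1.3) when $\delta$ is small, uniformly in $r$.

Let $h=x'-x''$, $k=Tx'-Tx''$ and $\varphi=\Phi(Sx')-\Phi(Sx'')$. Then $k=\beta h+\delta\zeta S\varphi$. Expanding the quadratic form gives

$$
q_i(h,k)=\int q_i(\beta)|h|^2+\delta\langle\varphi,Sh\rangle+\delta\langle\varphi,m_ih\rangle+a_i\delta^2\|S\varphi\|^2, \tag{3.5}
$$

where $m_i=\overline{\zeta S}\,\nu_i(\beta)-S$.

Let $\chi_i$ be the indicator function of $\mathbb T\setminus\Gamma_i$. From (2.1) and $|Y|\le C|1-\zeta|$ we have

$$
\begin{aligned}
|m_i|^2&\le C\chi_i|S|^2+C\delta^2|1-\zeta|^2,\\
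q_i(\beta)&\ge q_i(\psi)+\delta\operatorname{Re}\bigl(\overline{\nu_i(\psi)}Y\bigr)-C\delta^2|1-\zeta|^2 .
\end{aligned}
$$

One of the arcs $I_\pm$ misses $\Gamma_i$, so (2.2) gives

$$
\langle\varphi,Sh\rangle\ge\int\Bigl(\tfrac1{16}|1-\zeta|^2-C\chi_i\Bigr)|S|^2|h|^2+c\|\varphi\|^2 .
$$

Use $|\langle\varphi,m_ih\rangle|\le\frac c2\|\varphi\|^2+\frac1{2c}\|m_ih\|^2$, and take $\delta$ so small that $|a_i|\delta\|S\|_\infty^2\le c/2$. The terms in $\|\varphi\|^2$ then have a nonnegative sum, and (3.5) yields $q_i(h,k)\ge\int F_i|h|^2$ with

$$
F_i=q_i(\psi)+\delta\Bigl[\operatorname{Re}\bigl(\overline{\nu_i(\psi)}Y\bigr)+\tfrac1{16}|1-\zeta|^2|S|^2-C\chi_i|S|^2\Bigr]-C\delta^2|1-\zeta|^2 .
$$

On $\Gamma_i$, (2.1) gives

$$
\tfrac18\operatorname{Re}\bigl(\overline{\nu_i(\psi)}(\zeta-1)\psi'\bigr)=-\tfrac18|S|^2\operatorname{Re}(1-\bar\zeta)=-\tfrac1{16}|1-\zeta|^2|S|^2 .
$$

Off $\Gamma_i$ the left side is $O(|S|^2)$. Consequently,

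$$
F_i\ge q_i(\psi)+\delta\Bigl[\varepsilon\operatorname{Re}\bigl(\overline{\nu_i(\psi)}X\bigr)-C\chi_i|S|^2\Bigr]-C\delta^2|1-\zeta|^2. \tag{3.6}
$$

The endpoints of the arcs of $\Gamma_i$ correspond to corners, so at these points $S=0$ and $\zeta\ne1$. By (3.2), the bracket in (3.6) is therefore at least $\frac12\varepsilon c_1|1-\zeta|^2$ on an open neighborhood $U_i$ of $\Gamma_i$, which does not depend on $\delta$ or $r$. Since $q_i(\psi)\ge0$, we get $F_i\ge0$ on $U_i$ for small $\delta$.

On the compact set $\mathbb T\setminus U_i$, the function $q_i(\psi)$ has a positive minimum and the other terms are $O(\delta)$. Hence $F_i\ge0$ on all of $\mathbb T$ for small $\delta$. We fix one $\delta>0$ that works for all $i$.

**Step 3.** *Each evaluation reveals only one new coordinate.*

The functions $\beta/\zeta$ and $S$ are bounded and analytic in $\mathbb E$. By Lemma 2.5(1),

$$
TV_m\subset V_{m+1},\qquad\forall m. \tag{3.7}
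$$

Now let $r<1$. By (3.1) and Lemma 2.5(2), we have $\Phi(Sx^{(r)})\in V_n$ and $(\beta-\beta(1/r))x^{(r)}\in V_0$. Hence $Tx^{(r)}-\beta(1/r)x^{(r)}\in V_{n+1}$. The mapping

$$
A_rx=Tx-Tx^{(r)}-\beta(1/r)(x-x^{(r)}) \tag{3.8}
$$

thus vanishes at $x^{(r)}$ and sends $V_m$ into $V_{m+1}$ for all $m\ge n$. From (3.3) we also have

$$
\beta(1)=t,\qquad\beta(s)\le\psi(s)-\frac\delta{16}(s-1)|\psi'(s)|\quad(s\ge1). \tag{3.9}
$$

**Step 4.** *Proof of (iii).*

By (3.9), $\beta(1)>0>\beta(R)$. The function $\beta$ does not depend on $r$, so we may choose $r\in(1/R,1)$ with $\beta(1/r)=0$. Then $A_r$ satisfies (1.3).

For any $N$-step method, Lemma 2.4 gives $A\in\mathcal A(K)$ with zero $x^*=Qx^{(r)}$ and

$$
\|x_N-x^*\|\ge\operatorname{dist}(x^{(r)},V_{n+N})=r^{N+n+1}\|x^*\| .
$$

**Step 5.** *Proof of (i) and (ii).*

The affine mapping $x\mapsto\psi\cdot(x-x^{(1/R)})$ satisfies (1.3). By (3.1), it sends $V_m$ into $V_{m+1}$ for $m\ge0$. Lemma 2.4 gives $\mathcal E_N\ge\mathcal E_N^{\rm aff}\ge R^{-N-1}$.

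Conversely, let $Ax=B(x-x^*)$. If $\deg P<N$, the point $x_N=P(B)Bx^*$ can be computed from $N$ values of $A$. Apply Lemma 2.3 to $G(z)=1/z$ with $1<s_1<s<R$. It gives $\mathcal E_N^{\rm aff}\le C(s_1/s)^N$. Letting $s_1\to1$ and $s\to R$ proves (i).

If $K$ is a disc with center $z_0$, then $I-A/z_0$ is a contraction with constant $1/R$. Its iterates from the origin give $\mathcal E_N\le R^{-N}$, which proves (ii). $\square$

For the two inequalities (1.1), Theorem 3.1 takes the following form.

**Corollary 3.2.** *Let $u\ge0$, $v>0$ and $|v-u\mu^2|<\mu$. For the class of $\mu$-Lipschitzian relaxed $(u,v)$-cocoercive mappings of $H$,*

$$
\liminf_{N\to\infty}\mathcal E_N^{1/N}>\lim_{N\to\infty}(\mathcal E_N^{\rm aff})^{1/N}.
$$

*In particular, when $u=0$ and $0<v<\mu$, no deterministic method attains the factor (1.5) on the whole class.*

*Proof.* Here $K=\{|z|\le\mu,\ u|z|^2+\operatorname{Re}z\ge v\}$. The convex function $us^2+s-v$ is negative at $-\mu$ and $0$, and positive at $\mu$. So $K\cap\mathbb R=[t,\mu]$ with $0<t<\mu$. The boundary of $K$ contains an arc of the circle $|z|=\mu$ but not the whole circle, so $K$ is not a disc. $\square$

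Positive step sizes in [1] require $v>u\mu^2$. Moreover, (1.1) forces $v\le\mu+u\mu^2$, with equality only if $A-\mu I$ is constant. Thus Corollary 3.2 covers all the nontrivial parameters of [1].

For $u=0$ and $\kappa=\mu/v\to\infty$, formula (1.5) gives $\log R\sim1/(\sigma_0\kappa)$, where $\sigma_0=3\sqrt3/4$. We next show that the gap survives in this limit. Let

$$
K_0=\{|z|\le1,\ \operatorname{Re}z\ge0\}
$$

be the region of monotone nonexpansive mappings. It is admissible with $t=0$, and its conformal map has $\psi'(1)=-\sigma_0$ [11, Corollary 2.15].

**Corollary 3.3.** *There are absolute constants $\sigma_1>3\sqrt3/4$, $\kappa_0$ and $n$ such that, for $v$-strongly monotone $\mu$-Lipschitzian mappings of $H$ with $\kappa=\mu/v\ge\kappa_0$,*

$$
\mathcal E_N\ge\exp\Bigl(-\frac{N+n+1}{\sigma_1(\kappa-1)}\Bigr),\qquad\forall N.
$$

*Proof.* We may take $\mu=1$. Apply Steps 1–3 to $K_0$, and put $\sigma_1=(1+\delta/32)\sigma_0$. By (3.9), $\beta(1)=0$ and $\beta(s)\le-\sigma_1(s-1)$ for $s\ge1$ near $1$. For large $\kappa$ there is therefore $r<1$ with

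$$
\beta(1/r)=-\frac1{\kappa-1},\qquad\frac1r\le1+\frac1{\sigma_1(\kappa-1)} .
$$

The mapping $(1-1/\kappa)A_r$ differs from $(1-1/\kappa)T+I/\kappa$ by a constant. So it is $(1/\kappa)$-strongly monotone and nonexpansive. Conclude as in Step 4. $\square$

The same construction treats the residual when there is no strong monotonicity.

**Theorem 3.4.** *For monotone nonexpansive mappings of an infinite-dimensional real Hilbert space,*

$$
\liminf_{N\to\infty}N\,\mathcal R_N(K_0)>\frac{3\sqrt3}2=\lim_{N\to\infty}N\,\mathcal R_N^{\rm aff}(K_0).
$$

*Proof.* Let $T$ be the mapping (3.4) for $K_0$ and $r=1$. It is monotone, nonexpansive and positively homogeneous, and it satisfies (3.7). Put

$$
\sigma=-\beta'(1)+\delta S(1)^2,\qquad T_N=\frac N\sigma T .
$$

By (3.9), $\sigma\ge(1+\delta)\sigma_0$. For a continuous function $f$ of compact support, write $f_N=N^{-1/2}(f(j/N))_{j\in\mathbb Z}$. Vector error terms below are measured in $\ell^2$, as $N\to\infty$.

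**Step 1.** *If $f\in C_c^\infty(\mathbb R)$ and $f\ge0$, then $T_Nf_N=(f')_N+o(1)$.*

We have $N(1-\zeta)f_N=(f')_N+o(1)$ and $\|(1-\zeta)^2f_N\|=O(N^{-2})$. So a bounded multiplier $G$ that is analytic near $1$ satisfies

$$
NGf_N=NG(1)f_N-G'(1)(f')_N+o(1). \tag{3.10}
$$

Let $y=Sf_N$. Since $r=1$, the triangle inequality gives $\|D^*\operatorname{abs}z\|\le\|D^*z\|$ for all $z$. The nonlinear term of $\Psi y$ in (2.3) is therefore $O(N^{-2})$. Thus

$$
N\Psi y=S(1)(f')_N+o(1),\qquad Ny=\bigl(NS(1)f-S'(1)f'\bigr)_N+o(1).
$$

The function $\min\{S(1)f',\ \Lambda(NS(1)f-S'(1)f')\}$ differs from $S(1)f'$ only where $Nf\le C|f'|$, and there by at most $C|f'|$. Since $f\ge0$, we have $f'^2\le2\|f''\|_\infty f$, so $|f'|=O(1/N)$ at such points. Hence $N\Phi y=S(1)(f')_N+o(1)$. Inserting this in (3.4), and applying (3.10) to $\beta$, proves the claim.

**Step 2.** *A hard mapping for $N$ evaluations.*

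Fix $0<\eta<1$. Take a smooth $f$ supported in $[-\eta,1+\eta]$, equal to $1$ on $[0,1]$, monotone on the two remaining intervals, and with $|f'|\le2/\eta$. Put

$$
p_0=(2f'\mathbf 1_{s\le0})_N,\qquad p_1=(-2f'\mathbf 1_{s\ge1})_N .
$$

Then $p_0\in V_0$, $p_1\perp V_N$ and $(f')_N=\frac12(p_0-p_1)$. Both $\langle p_0,f_N\rangle$ and $\langle p_1,f_N\rangle$ tend to $1$. Define

$$
A_0x=T_Nx+\eta x+\tfrac12\bigl(\langle p_0,x\rangle p_0+2\langle p_1,x\rangle p_0+\langle p_1,x\rangle p_1\bigr)-2p_0 .
$$

The finite-rank term has quadratic form $\frac12\langle p_0+p_1,x\rangle^2$. So $A_0-\eta I$ is monotone, and $A_0$ has a Lipschitz bound $N/\sigma+O(1)$. Also $A_0V_m\subset V_{m+1}$ for $0\le m\le N$.

The strongly monotone mapping $A_0$ has a unique zero $x^*$, and $x^*\ne0$. Step 1 gives $(A_0-\eta I)f_N=o(1)$. By monotonicity,

$$
\eta\langle x^*,x^*-f_N\rangle\le o(1)\|x^*-f_N\|,
$$

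and hence

$$
\|x^*\|\le\|f_N\|+o(1)\le1+\eta+o(1). \tag{3.11}
$$

**Step 3.** *The lower bounds.*

Let $x\in V_N$ and $\|A_0x\|\le2$. Since $\langle p_1,x\rangle=0$ and $\frac12s^2-2s\ge-2$, pairing $A_0x$ with $x$ gives

$$
\langle T_Nx,x\rangle+\eta\|x\|^2\le2\|x\|+2 .
$$

Thus $\|x\|\le3/\eta$ and $0\le\langle T_Nx,x\rangle\le8/\eta$.

Let $w(s)=\exp(\eta s)f(s)$. Monotonicity at the points $x$ and $\tau w_N$, together with homogeneity, gives for every $\tau>0$

$$
\langle T_Nx,w_N\rangle+\langle x,T_Nw_N\rangle\le\tau^{-1}\langle T_Nx,x\rangle+\tau\langle T_Nw_N,w_N\rangle .
$$

By Step 1, the last inner product tends to $\int w'w=0$. Letting $\tau\to\infty$ slowly, we obtain $\langle T_Nx,w_N\rangle\le-\langle x,(w')_N\rangle+o(1)$, uniformly in $x$.

Put $\lambda=\lim\langle p_0,w_N\rangle$, which lies in $[1-\eta^2,1]$. Since $w'-\eta w=\exp(\eta s)f'$ and $x\in V_N$,

$$
\langle A_0x,w_N\rangle\le\bigl\langle x,\bigl((\lambda-\exp(\eta s))f'\mathbf 1_{s\le0}\bigr)_N\bigr\rangle-2\lambda+o(1).
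$$

On $[-\eta,0]$ we have $|\lambda-\exp(\eta s)|\le\eta^2$. So the vector paired with $x$ has norm at most $2\eta^{3/2}+o(1)$, and

$$
\langle A_0x,w_N\rangle\le6\sqrt\eta-2(1-\eta^2)+o(1).
$$

As $\|w_N\|\le1+C\eta+o(1)$, it follows that

$$
\inf_{x\in V_N}\|A_0x\|\ge2-C\sqrt\eta-o(1), \tag{3.12}
$$

with an absolute constant $C$.

Divide $A_0$ by its Lipschitz bound and apply Lemma 2.4. Using (3.11) and (3.12), and letting first $N\to\infty$ and then $\eta\to0$, we get

$$
\liminf_{N\to\infty}N\mathcal R_N(K_0)\ge2\sigma>2\sigma_0=\frac{3\sqrt3}2 .
$$

With $\delta=0$, the mapping $T$ is multiplication by $\psi$ and $A_0$ is affine. The same argument then gives $\liminf N\mathcal R_N^{\rm aff}(K_0)\ge2\sigma_0$.

**Step 4.** *The upper bound for affine mappings.*

Since $K_0$ is convex, the function $\omega+\arg(-\psi'(se^{i\omega}))$ is nondecreasing in $\omega$ for $s=1$. By the Poisson formula, the same holds for $s>1$. So the curves $L_s$ are convex, and by symmetry $\min_{L_s}\operatorname{Re}z=\psi(s)$.

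Fix $\sigma'>\sigma_0$, put $\tau=N/\sigma'$, and let

$$
G(z)=\frac1\tau\int_0^\tau(\tau-\lambda)e^{-\lambda z}\,d\lambda,\qquad\text{so that}\qquad z-z^2G(z)=\frac{1-e^{-\tau z}}\tau .
$$

Then $\max_{L_s}|G|\le\tau e^{-\tau\psi(s)}$. Choose $s>1$ with $-\psi(s)<\sigma'\log s$, and then choose $s_1$ close to $1$. Lemma 2.3 gives a polynomial $P$ of degree less than $N$ such that $\|G(B)-P(B)\|$ is exponentially small in $N$, uniformly over linear $B\in\mathcal A(K_0)$.

Let $Ax=B(x-x^*)$ and $x_N=P(B)Bx^*$. Monotonicity gives $\|e^{-\tau B}\|\le1$, so

$$
\|Ax_N\|=\|(B-B^2P(B))x^*\|\le\frac{2\sigma'+o(1)}N\|x^*\| .
$$

Letting $\sigma'\to\sigma_0$ finishes the proof. $\square$

**Remark 3.5.** The number $\delta$ comes from a perturbation argument, and we have not estimated it. The exact nonlinear rates remain undetermined, and our lower bounds make no claim about randomized methods or a fixed finite dimension.
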